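# Learning Curves and Noise-Free Divergence for Deep Neural Networks Trained on Local Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Keene and Welper bound the generalization error of deep networks on $\mathbb S^{d-1}$ trained with a kernel loss, which compares $N$ local averages of network and target. Their bound ends at a stopping time. We determine the error at every gradient descent step, up to factors $N^{o(1)}$, for smooth positive kernels cut off at a radius $r$, such as averages over spherical caps. We assume $d\ge3$, tangent kernel eigenvalues of order $l^{-2\beta}$ with $\beta>d/2$, a width of at least a fixed power of $N$, and targets with energy $O(l^{-1-2s})$ in degree $l$, where $0<s\le1/2$. For almost every radius, the worst-case squared error is $N^{-2s/(d-1+\rho)}$ at the best stopping time and $N^{(\rho-2s)/(d-1)}$ at convergence, where $\rho=\max\{0,1-4d/(2\beta+d+2)\}$. Hence, for every $s<1/2$, there are an admissible activation and a fixed continuous target for which the fully trained networks diverge, although the data are exact. The cause is small divisors: for caps of radius $\pi/3$ on $\mathbb S^2$, the same algorithm converges with the optimal exponent.

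## 1 Introduction

We study a fully connected network $f_\theta$ of width $m$ that learns a target $f$ on the unit sphere from $N$ exact local averages. For independent uniform centers $x_i$, it is trained by gradient descent on the *kernel loss* of Keene & Welper,
$$\ell(\theta)=\frac1{2N}\sum_{i=1}^N\langle k(x_i,\cdot),f_\theta-f\rangle^2.\tag{1}$$
Their Theorem 2.4 states that, for targets of Sobolev smoothness $s<1/2$, the squared $L_2$ error decays until it reaches a threshold. If the kernel narrows suitably with $N$, this threshold has the form $m^{-a}+N^{-c}$, however wide the network is. Later steps are not covered.

Since the data carry no noise, one may hope that this restriction is technical. Further training might do no harm, and might even reach the order $N^{-2s/(d-1)}$, which is optimal for $N$ linear measurements on Sobolev balls (Pinkus, 1985). We show that both hopes can fail for the simplest admissible kernels, and we find the exact exponents.

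### 1.1 Literature Review

**Kernel Losses:** Welper (2023; 2024) proves approximation bounds for trained networks under coercivity of the neural tangent kernel (NTK). Keene & Welper add sampling, and introduce (1) to decouple width from sample size. The linearized problem belongs to statistical inverse learning (Blanchard & Mücke, 2018), where rates are usually proved with regularization and source conditions. Our targets lie far outside the native space of the NTK, and we follow the iteration all the way to interpolation.

**Overfitting:** With noisy labels, Sobolev and NTK interpolation are inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Buchholz, 2022; Haas et al., 2023; Karhadkar et al., 2026). These lower bounds rely on the noise. For exact values at quasi-uniform points, interpolation can converge even outside the native space (Narcowich et al., 2006; Ehring et al., 2025). The idea that unresolved parts of a target act like noise is known from high-dimensional regression and from predicted kernel learning curves (Hastie et al., 2022; Bordelon et al., 2020). We prove the version we need for the actual random design.

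**Small Divisors:** Averaging over caps of one radius can annihilate spherical harmonics (Ungar, 1954), and its inversion is a small denominator problem (Rubin, 2000). Bilyk et al. (2023) find exceptional radii without small denominators. Closest to our mechanism is the work of Johnstone & Raimondo (2004), who show that Diophantine approximation governs minimax rates for boxcar deconvolution in white noise. In their model the frequencies decouple. Here the effect comes from the coupling of frequencies by sampling.

### 1.2 New Contributions

For $d\ge3$, polynomially wide networks, NTK eigenvalues of order $l^{-2\beta}$ and almost every cut-off radius, we prove the learning curve
$$\|f_{\theta^n}-f\|^2=N^{o(1)}\Big(\Lambda_n^{-2s}+\frac{\Lambda_n^{d-1+\rho-2s}}N\Big),\qquad \Lambda_n=\min\big\{(n+1)^{\frac1{2\beta+d}},N^{\frac1{d-1}}\big\}.\tag{2}$$
The upper bound holds for every target in the class (4) below. The lower bound holds for almost every sample of a Gaussian field in that class.

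**Divergence without Noise:** If $2s<\rho$, the final error grows like a power of $N$. Thus the stopping time cannot be removed from the theorem of Keene & Welper. For every $s<1/2$, this happens for an explicit activation that satisfies their hypotheses.

**Optimal Stopping:** For a fixed kernel with generic radius, the best exponent over all stopping times is exactly $2s/(d-1+\rho)$. As $\beta\to\infty$, one full dimension is lost.

**Dependence on the Radius:** For radii without small divisors, (2) holds with $\rho=0$. For generic radii, deleting an explicit set of degrees from the trained network restores the optimal exponent. The data therefore contain enough information, and the loss of accuracy is due to gradient descent.

### 1.3 Overview

Section 2 states the results and explains the exponent $\rho$. Appendix A treats the kernel's eigenvalues, Appendix B the random centers, Appendix C gradient descent, and Appendix D the activations.

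## 2 Main Results

### 2.1 Setup

**Notations** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\mathbb S^{d-1}$. We write $\bar l=1+l$. The projection onto spherical harmonics of degree $l$ is $P_l$. Its range has dimension $\nu(l)\sim\bar l^{d-2}$ and an orthonormal basis with $\sum_jY_{lj}(x)^2=\nu(l)$. Constants in $\lesssim$ and $\sim$ do not depend on $N$, $m$, $n$ or $l$.

**Network** As in Keene & Welper,
$$f^1(x)=W^0x,\qquad f^{j+1}=m^{-1/2}W^j\sigma(f^j),\quad j=1,\dots,L,\qquad f_\theta=f^{L+1}.$$
All hidden layers have width $m$. The entries of $W^L$ are independent random signs, and all other weights are independent standard Gaussians. Only $\theta=W^{L-1}$ is trained, by $\theta^{n+1}=\theta^n-\gamma\nabla\ell(\theta^n)$. The residual is $\kappa^n=f_{\theta^n}-f$.

**Neural Tangent Kernel** Let $\Sigma^0(x,y)=x\cdot y$ and $\Sigma^{j+1}(x,y)=\mathbb E[\sigma(g_j(x))\sigma(g_j(y))]$, where $g_j$ is a centered Gaussian process with covariance $\Sigma^j$. The NTK of the trained layer is
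$$\Gamma(x,y)=\Sigma^{L-1}(x,y)\,\mathbb E[\sigma'(g_{L-1}(x))\sigma'(g_{L-1}(y))].$$
Its integral operator is $H=\sum_l\mu_lP_l$.

**Kernels** Fix a smooth function $\phi>0$ on $[-1,1]$. For $0<r\le\pi/2$ let
$$k(x,y)=Z_r^{-1}\phi(x\cdot y)\,\mathbf 1\{x\cdot y\ge\cos r\},\qquad \int k(x,y)\,dy=1.\tag{3}$$
This includes cap averages and truncated Gaussian or heat kernels. The integral operator is $K=\sum_l\lambda_lP_l$. We have $|\lambda_l|\le1$, and Bernstein's inequality gives $\lambda_l\ge1/2$ for $l\le1/(2r)$. Also $\|k(x,\cdot)\|^2\sim r^{1-d}$. These are the kernel conditions (18) and (19) of Keene & Welper.

**Targets** We use the class
$$\mathcal B^s=\Big\{f:\ \sup_l\bar l^{1+2s}\|P_lf\|^2<\infty\Big\},\tag{4}$$
which lies in $H^{s'}(\mathbb S^{d-1})$ for all $s'<s$. Hard targets are drawn from the field
$$F=\sum_{l,j}\tau_l^{1/2}\xi_{lj}Y_{lj},\qquad\tau_l=\bar l^{-1-2s}/\nu(l),\tag{5}$$
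with independent standard Gaussians $\xi_{lj}$. Almost surely $F\in\mathcal B^s$, by the Borel–Cantelli lemma. By Kolmogorov's criterion, $F$ is also Hölder continuous of every order below $s$.

### 2.2 Result I: Generic Radii

**Assumption 2.1.**

1. *$d\ge3$, $L\ge2$ and $0<s\le1/2$.*
2. *$\sigma\in C^2$ satisfies $|\sigma(t)|\lesssim|t|$, and $\sigma',\sigma''$ are bounded.*
3. *$\mu_l\sim\bar l^{-2\beta}$ for some $\beta>d/2$.*
4. *The learning rate is fixed, with $0<\gamma\le1/\Gamma(x,x)$.*

With $\Lambda_n$ from (2), define
$$\rho=\max\Big\{0,\ 1-\frac{4d}{2\beta+d+2}\Big\},\qquad E_n=\Lambda_n^{-2s}+\frac{\Lambda_n^{d-1+\rho-2s}}N.$$
Probabilities below refer to the centers and the initialization, with the target fixed and $N\to\infty$.

**Theorem 2.2.** *Let Assumption 2.1 hold. There is a constant $C_*$, and for every $\epsilon>0$ there are $\vartheta>0$ and sets $\mathcal R_N\subset(0,\pi/2]$, with the following properties. The complement of $\mathcal R_N$ has measure $O(N^{-\vartheta})$, and almost every $r$ belongs to $\mathcal R_N$ for all large $N$. For all radii $r_N\in\mathcal R_N$ and widths $m_N\ge N^{C_*}$:*

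1. *For every $f\in\mathcal B^s$, with probability tending to one, $\theta^n$ converges to a point $\theta^\infty$ with zero loss.*
2. *For every $f\in\mathcal B^s$,*
$$\sup_{0\le n\le\infty}\Pr\big[\|\kappa^n\|^2>N^\epsilon E_n\big]\to0.$$
3. *For almost every realization $f$ of (5),*
$$\Pr\big[\|\kappa^n\|^2\ge N^{-\epsilon}E_n\text{ for all }0\le n\le\infty\big]\to1.$$

The proof is in Section C.5. The two terms of $E_n$ balance at $\Lambda_n=N^{1/(d-1+\rho)}$. Taking a sequence $\epsilon\to0$ therefore gives the following.

**Corollary 2.3.** *Let Assumption 2.1 hold and $m_N\ge N^{C_*}$. For almost every fixed radius and almost every realization $f$ of (5), in probability,*
$$\inf_n\|\kappa^n\|^2=N^{-\frac{2s}{d-1+\rho}+o(1)},\qquad\|\kappa^\infty\|^2=N^{\frac{\rho-2s}{d-1}+o(1)}.$$

Theorem 2.2 also allows slowly shrinking radii $r_N\sim N^{-\vartheta'}$ with small $\vartheta'>0$. For these, the threshold of Keene & Welper has the form $m^{-a}+N^{-c}$, by their equation (20). If $2s<\rho$, the same training run ends with an error that tends to infinity. In particular, their bound on the Sobolev norm of the residual cannot be extended to all steps either.

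### 2.3 Result II: Removing the Small Divisors

**Theorem 2.4.** *Let Assumption 2.1 hold, $m_N\ge N^{C_*}$ and $\epsilon>0$.*

1. *If $r$ is fixed and $|\lambda_l|\sim\bar l^{-d/2}$, the three conclusions of Theorem 2.2 hold with $\rho$ replaced by $0$.*
2. *Let $r_N\in\mathcal R_N$ and $M=N^{1/(d-1)}$. Let $\Pi$ project onto the degrees $l\le M$ with $\bar l^{d/2}|\lambda_l|\ge(\bar l/M)^{s+d-1/2}$. Then, for every $f\in\mathcal B^s$, with probability tending to one,*
$$\|\Pi f_{\theta^\infty}-f\|^2\le N^{-\frac{2s}{d-1}+\epsilon}.$$

The first part applies to $d=3$, $\phi=1$ and $r\in\{\pi/3,\pi/4\}$. In this case $\lambda_l$, $l\ge1$, is a constant multiple of the Gegenbauer ratio $C_{l-1}^{3/2}(\cos r)/C_{l-1}^{3/2}(1)$. Bilyk et al. (2023, Example 3) show that $|C_l^{3/2}(\cos r)|\gtrsim l^{1/2}$ for these two radii.

### 2.4 Activations

The lower bound in Assumption 2.1(3) is the coercivity that Keene & Welper assume. The following activations satisfy it, together with their other conditions.

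**Proposition 2.5.** *For an integer $q\ge5$, let $\sigma(t)=t+\max\{t,0\}^qe^{-t}$. For $d\ge3$ and $L\ge2$, Assumption 2.1(2) and (3) hold with $\beta=q+d/2-1$. Thus $\rho=\max\{0,(q-d)/(q+d)\}$.*

Since $\rho\to1$ as $q\to\infty$, divergence occurs for every $s<1/2$ and large $q$. For example, take cap averages with $d=3$, $q=9$ and $s=1/8$. Up to factors $N^{o(1)}$, almost every radius gives squared error $N^{-1/10}$ at the best stopping time and $N^{1/8}$ at convergence. The radius $\pi/3$ gives $N^{-1/8}$ at convergence.

### 2.5 Sketch of Proof

**The Exponent** The following calculation is only a guide to the proofs. After $n$ steps, gradient descent has resolved most degrees up to $\Lambda=\Lambda_n$. The rest of $Kf$ has energy $\Lambda^{-2s-d}$ and acts like noise. A fitted degree $l$ therefore acquires the squared error $\nu(l)\lambda_l^{-2}\Lambda^{-2s-d}/N$.

The eigenvalues behave like $l^{-d/2}\cos(lr+\text{const})$. For generic $r$, each dyadic block contains a degree whose cosine is about $1/l$. Such a degree is fitted when $l^{2\beta+d+2}\le\Lambda^{2\beta+d}$. The largest fitted one contributes $\Lambda^{d-1+\rho-2s}/N$ if $\rho>0$.

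**The Two Regimes** For $\Lambda^{d-1}\ll N$, a perturbation argument makes this rigorous. Near interpolation that argument fails, and we use two other tools. An uncertainty principle shows that no signed measure on the centers can concentrate on the degrees with small eigenvalues. This gives the lower bound. Resampling the neighborhood of one center controls the interpolation weights, degree by degree. This gives the upper bound.

### 2.6 Scope

The exponent $C_*$ is not optimized, and we do not address the width exponent $a$. The results concern kernels with a sharp cut-off. They say nothing about untruncated heat or Gaussian kernels, or about radii as small as the spacing of the centers. The lower bounds transfer to $H^{s'}$ for $s'<s$, whereas the matching upper bounds are proved only for $\mathcal B^s$.

## 3 Conclusion

For wide networks trained on truncated local averages, the generalization error depends on the arithmetic of the cut-off radius. For generic radii and sufficiently smooth activations, the best stopping time misses the optimal rate. If moreover $2s<\rho$, training to convergence produces a diverging error from exact data. A general bound for the kernel loss must therefore keep a stopping time or restrict the kernel further.

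# A Kernels

Throughout the appendices,
$$D=d-1,\quad M=N^{1/D},\quad b=\beta+\tfrac d2,\quad p=s+\tfrac{D+d}2,\quad C_0=5b+10.$$
Thus $\max\{1+2s,d/2\}<p<b$ and $\Lambda_n=\min\{(n+1)^{1/(2b)},M\}$. We set
$$c_l=\bar l^{d/2}|\lambda_l|,\qquad a_l=\mu_l\lambda_l^2\sim\bar l^{-2b}c_l^2,\qquad\text{and note that}\quad\tau_l\lambda_l^2\sim\bar l^{-2p}c_l^2.\tag{6}$$

Fix a small $\eta>0$. We write $x\lessapprox y$ if $x\le N^{C\eta}y$ for all large $N$, with $C$ independent of $\eta$. We write $x\approx y$ if this holds in both directions. Constants and logarithms are absorbed by this notation.

**Lemma A.1.** *There are sets $\mathcal R_N\subset[N^{-\eta}/2,\pi/2]$ whose complements in $(0,\pi/2]$ have measure $O(N^{-\eta/2})$, such that almost every $r$ lies in all but finitely many of them, and for $r\in\mathcal R_N$:*

- *(K1) $0<c_l\lessapprox1$ for all $l$.*
- *(K2) $\sum_{l\le J}c_l^{-1}\lessapprox J$ for $1\le J\le N^{C_0}$.*
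- *(K3) For $1\le J\le N$, some $l\in[J,2J]$ has $c_l\lessapprox1/J$.*

*Proof.* We construct $\mathcal R_N$ for powers of two and reuse it for the integers in $(N/2,N]$. The claim about almost every $r$ then follows from Borel–Cantelli. We start from $[N^{-\eta},\pi/2]$ and remove sets of total measure $O(N^{-\eta}\log N)$.

*1. Asymptotics.* For $\alpha>0$ let $Q_l^\alpha(t)=C_l^\alpha(\cos t)/C_l^\alpha(1)$. Rodrigues' formula and Szegő (1975, Theorem 8.21.13) give
$$\big(\sin^{2\alpha+1}t\ Q_{l-1}^{\alpha+1}\big)'=(2\alpha+1)\sin^{2\alpha}t\ Q_l^\alpha,$$
$$(l\sin t)^\alpha Q_l^\alpha(t)=A_\alpha\cos\big((l+\alpha)t-\tfrac{\alpha\pi}2\big)+O\big(1/(l\sin t)\big),\qquad A_\alpha>0.$$
Since $|Q_l^\alpha|\le1$, the left side of the second formula is uniformly bounded.

Now let $\alpha=d/2-1$. By the Funk–Hecke formula, $\lambda_l=I_l(r)/I_0(r)$, where
$$I_l(r)=\int_0^r\phi(\cos t)\,Q_l^\alpha(t)\sin^{2\alpha}t\,dt,\qquad I_0\approx1.$$
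For $l\ge3$, two integrations by parts yield
$$(2\alpha+1)I_l(r)=\phi(\cos r)\sin^{2\alpha+1}r\ Q_{l-1}^{\alpha+1}(r)+O(l^{-\alpha-2}).$$
With $\Theta_l=(l+\alpha)r-d\pi/4$, we obtain
$$l^{d/2}I_l=B_1(\cos\Theta_l+\varepsilon_1),\qquad l^{d/2}I_l'=-lB_2(\sin\Theta_l+\varepsilon_2),\tag{7}$$
where $B_i\approx1$ and $|\varepsilon_i|\lessapprox1/l$. This gives the upper bound in (K1). Each $I_l'$, and hence each $I_l$, has finitely many zeros. We remove the zeros of all $I_l$.

*2. Large degrees.* Choose $l_*\approx1$ so that $|\varepsilon_i|\le1/4$ for $l>l_*$. The set $\{r:|\cos\Theta_l|\le1/2\}$ consists of $O(l)$ intervals, on which $|l^{d/2}I_l'|\gtrapprox l$. Outside these intervals, $c_l\gtrapprox1$. Thus
$$|\{r:c_l\le t\}|\lessapprox t\qquad(l>l_*,\ t>0).\tag{8}$$

*3. Small degrees.* Let $1\le l\le l_*$ and $y=Q_l^\alpha$. The equation $y''+2\alpha\cot t\,y'+l(l+2\alpha)y=0$ shows that
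$$\sin^{4\alpha}t\,\Big(y^2+\frac{y'^2}{l(l+2\alpha)}\Big)$$
is nondecreasing on $(0,\pi/2]$. Since $y\ge1/2$ on $[0,1/(2l)]$, it follows that $|y|+|y'|\gtrapprox1$.

Both $y$ and $I_l$ have $O(l)$ intervals of monotonicity, and $|I_l'|\gtrapprox|y|$. Therefore $|\{|y|\le t\}|\lessapprox t$, and then $|\{|I_l|\le t^2\}|\lessapprox t$. After removing a set of measure $N^{-\eta}$, we have $c_l\gtrapprox1$ for all $l\le l_*$.

*4. Proof of (K2).* Remove the radii with $c_l\le N^{-C_0-1}$ for some $l_*<l\le2N^{C_0}$. By (8), their measure is $\lessapprox1/N$. On the remaining set, (8) gives $\int c_l^{-1}dr\lessapprox1$ for these $l$. Markov's inequality, applied for each dyadic $J$, proves (K2).

*5. Proof of (K3).* Let $\xi=r/\pi$. Remove the radii with $\operatorname{dist}(q\xi,\mathbb Z)\le N^{-\eta}/q$ for some $1\le q\le N$. Dirichlet's theorem provides coprime $q'$ and $q\le J$ with $|q\xi-q'|\le1/J$. Hence $q\ge N^{-\eta}J$.

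Any $q$ consecutive multiples of $\xi$ are $2/q$-dense modulo one. So some $l\in[J,2J]$ has $|\cos\Theta_l|\le2\pi/q$, and (7) gives (K3). $\square$

We call a degree *resonant* if $c_l<N^{-C_1\eta}$, and *regular* otherwise. By (K2), we can fix $C_1$ so that
$$\#\{l\le J:\ l\text{ resonant}\}\le N^{-(D+1)\eta}J,\qquad1\le J\le N^{C_0}.\tag{9}$$
From now on we assume (K1) and (K2). Condition (K3) is used only in Lemma C.4.

# B Sampling

Let $X=\{x_1,\dots,x_N\}$, and define
$$\langle u,v\rangle_N=\frac1N\sum_iu(x_i)v(x_i),\qquad\Delta(u,v)=\langle u,v\rangle_N-\langle u,v\rangle,$$
$$\|u\|_{t,\Lambda}^2=\sum_l(1+l/\Lambda)^{2t}\|P_lu\|^2.$$
Balls $B(x,h)$ on the sphere are taken in Euclidean distance. Let $\chi_{x,h}(y)=\chi(|x-y|^2/h^2)\in[0,1]$ be a smooth cut-off that equals one on $B(x,h/2)$ and vanishes outside $B(x,h)$.

## B.1 Concentration

**Lemma B.1.** *The following event $\mathcal A$ is invariant under rotations and permutations of the centers, and $\Pr[\mathcal A]\to1$.*

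1. *The centers have mutual distances at least $N^{-2}$. With $h=(N\log N)^{-1/D}$, no ball $B(x_i,h)$ contains more than $N/2$ centers.*
2. *For all $1\le\Lambda\le M$ and $u,v\in H^{d/2}$,*
$$|\Delta(u,v)|\lesssim\log N\,(\Lambda^D/N)^{1/2}\,\|u\|_{d/2,\Lambda}\|v\|_{d/2,\Lambda}.\tag{10}$$
3. *For each $\Lambda=2^jN^\eta M\le N^{C_0-1}$, $j\ge0$, let $\Omega=\bigcup_iB(x_i,1/\Lambda)$, and let $P$ project onto the resonant degrees $l\le N^\eta\Lambda$. Then $\|\mathbf 1_\Omega P\|\le1/2$.*

*The second property fails with probability at most $N^{-2b}$.*

*Proof.* Invariance is clear. The first property follows from union bounds.

For the second, we use Oliveira (2010, Lemma 1). For i.i.d. vectors with $|v_i|\le R$ and $\|\mathbb Ev_1v_1^*\|\le1$, it states that
$$\Pr\Big[\Big\|\tfrac1N\sum_iv_iv_i^*-\mathbb Ev_1v_1^*\Big\|\ge t\Big]\le(2N)^2e^{-Nt^2/(16R^2+8R^2t)}.$$
The bound is dimension free and extends to $\ell_2$ by truncation. Apply it to $v_i=((1+l/\Lambda)^{-d/2}Y_{lj}(x_i))_{lj}$, for which $R^2\sim\Lambda^D$. It suffices to consider dyadic $\Lambda$.

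For the third, $P\mathbf 1_\Omega P\preceq\sum_iP\mathbf 1_{B(x_i,1/\Lambda)}P$. By (9), each summand has trace, and hence norm, at most $R\lesssim N^{-\eta}$. The expected sum has norm $\mu\lesssim N\Lambda^{-D}\le N^{-\eta}$. The matrix Chernoff inequality (Tropp, 2012) bounds the probability that the sum has norm at least $t>\mu$ by $\operatorname{rank}(P)(e\mu/t)^{t/R}$. Take $t=1/4$. $\square$

Let $\mathcal G$ be the Hilbert space with norm $\|\psi\|_{\mathcal G}^2=\sum_la_l^{-1}\|P_l\psi\|^2$. Its reproducing kernel is $G(x,y)=\sum_{l,j}a_lY_{lj}(x)Y_{lj}(y)$. Let $I_Xu$ be the interpolant of $u|_X$ with minimal $\mathcal G$-norm. On $\mathcal G$, the map $I_X$ is the orthogonal projection onto the span of the $G(x_i,\cdot)$.

On $\mathcal A$, for $1\le\Lambda\le M$,
$$\|u\|_N\lessapprox\|u\|_{d/2,\Lambda},\qquad\|\psi\|_{b,\Lambda}\lessapprox\|\psi\|_N+\Lambda^{-b}\|\psi\|_{\mathcal G}.\tag{11}$$
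The first bound is immediate from (10). For the second, (K1) gives $\|\psi\|_{H^b}\lessapprox\|\psi\|_{\mathcal G}$. Inequality (10) at scale $N^{-\eta}M$ gives $\|\psi\|^2\le2\|\psi\|_N^2+(N^{-\eta}M)^{-2b}\|\psi\|_{H^b}^2$. Together these prove the claim.

## B.2 An Uncertainty Principle

The next proof uses the absorption argument of Donoho & Stark (1989) at many scales.

**Lemma B.2.** *On $\mathcal A$, every $\zeta=\sum_iz_i\delta_{x_i}$ satisfies, for $t\in\{p,b\}$,*
$$\|\zeta\|_{-t,M}^2\lessapprox\sum_{l\text{ regular}}(1+l/M)^{-2t}\|P_l\zeta\|^2.\tag{12}$$
*Moreover,*
$$\|I_Xu\|_{\mathcal G}\lessapprox M^b\|u\|_{b,M},\qquad\mathbf G:=\tfrac1N[G(x_i,x_j)]_{ij}\succeq N^{-C_0}I.\tag{13}$$

*Proof.* Testing $\zeta$ with $\chi_{x_i,N^{-2}}$, and using the addition formula, gives
$$|z|_1\le N^{2b+4}\|\zeta\|_{-t,M},\qquad\|P_l\zeta\|^2\le\nu(l)|z|_1^2.\tag{14}$$

Fix a scale $\Lambda$ from Lemma B.1(3). Let $v=\sum_iz_i\chi_{x_i,1/\Lambda}/\int\chi_{x_i,1/\Lambda}$. Then $P_lv=m_lP_l\zeta$ with $|m_l|\le1$. Bernstein's inequality gives $m_l\ge1/2$ for $l\le\Lambda/4$. Applying powers of the Laplacian gives $|m_l|\le C_q(\Lambda/l)^q$ for every $q$.

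Let $P_+$ project onto the regular degrees $l\le N^\eta\Lambda$. Since $v=\mathbf 1_\Omega v$,
$$\|v\|\le\|P_+v\|+\tfrac12\|v\|+\|P_{>N^\eta\Lambda}v\|.$$
By (14) and the decay of $m_l$, the last term is smaller than any fixed negative power of $N$ times $\|\zeta\|_{-t,M}$. Hence
$$\|P_{\le\Lambda/4}\zeta\|\le4\|P_+\zeta\|+N^{-1}\|\zeta\|_{-t,M}.$$

Square this, multiply by $(M/\Lambda)^{2t}$, and sum over the $O(\log N)$ scales. Up to factors $\approx1$, the left sides dominate the part of $\|\zeta\|_{-t,M}^2$ with $l\le N^{C_0-1}/8$. In the same sense, the $P_+$ terms are dominated by the right side of (12). By (14) and the choice of $C_0$, the higher degrees contribute $O(N^{-1})\|\zeta\|_{-t,M}^2$. Absorbing the small terms proves (12).

For $\psi=\sum_iz_iG(x_i,\cdot)$, equations (6) and (12) give
$$\|\zeta\|_{-b,M}^2\lessapprox M^{2b}\sum_la_l\|P_l\zeta\|^2=M^{2b}\|\psi\|_{\mathcal G}^2.$$
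With (14) and $M^{2b}\le N^b$, this proves the bound on $\mathbf G$. If $\psi=I_Xu$, then $\|\psi\|_{\mathcal G}^2=\zeta(u)\le\|\zeta\|_{-b,M}\|u\|_{b,M}$, which proves the other bound. $\square$

## B.3 Interpolation Weights

For a harmonic $Y$ of degree $l$ with $\|Y\|=1$, put $w=a_lY$. Then $\langle\psi,w\rangle_{\mathcal G}=\langle\psi,Y\rangle$ and $\|w\|_{\mathcal G}^2=a_l$.

**Lemma B.3.** *Write $I_Xw=\sum_iz_iG(x_i,\cdot)$. Then $\mathbb E[\mathbf 1_{\mathcal A}N|z|^2]\lessapprox\min\{1,a_lM^{2b}\}$.*

*Proof.* Let $B=B(x_1,h)$, $X'=X\setminus B$ and $v=w-I_{X'}w$. The function
$$u(x)=\chi_{x_1,h}(x)\prod_{j\ne1,\ x_j\in B}\frac{(x-x_j)\cdot(x_1-x_j)}{|x_1-x_j|^2}$$
equals one at $x_1$ and zero at all other centers. The coefficient of $G(x_1,\cdot)$ in $I_Xv$ is $z_1$. Also $v=\chi_{x_1,2h}v$ on $X$, because $v$ vanishes on $X'$. By (13), on $\mathcal A$,
$$z_1^2=\langle I_Xu,I_Xv\rangle_{\mathcal G}^2\lessapprox M^{4b}\,\|u\|_{b,M}^2\,\|\chi_{x_1,2h}v\|_{b,M}^2.\tag{15}$$

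*The first norm.* Cauchy's estimates for the polynomial factor of $u$, on a complex ball of radius $2h$, give on $\mathcal A$
$$\|u\|_{b,M}^2\lessapprox\Xi/N,\qquad\Xi=\prod_{j\ne1,\ x_j\in B}\Big(\frac{Ch}{\max\{|x_1-x_j|,N^{-2}\}}\Big)^2.$$
Since $D\ge2$, we have $\mathbb E\Xi\le(1+Ch^D\log N)^N\lesssim1$.

*Decoupling.* Condition on $x_1$ and on the set of indices of the centers in $B$. Then $\Xi$ and $X'$ are independent. The law of $X'$ has density at most $(1-|B|)^{-N}\le2$ with respect to an unconditioned uniform sample of the same size. Neither the law of the index set nor the conditional mean of $\Xi$ depends on $x_1$. At the cost of a factor two, we may thus treat $X'$ in the second norm as a uniform sample independent of $x_1$. By Lemma B.1(1), only sizes $N'\ge N/2$ matter.

*The second norm.* Leibniz' rule for integer orders, followed by interpolation, gives
$$\int\|\chi_{x,2h}v\|_{b,M}^2\,dx\lessapprox N^{-1}\|v\|_{b,M}^2.$$
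Suppose (10) holds for $X'$. Then (11) gives $\|v\|_{b,M}\lessapprox M^{-b}\|v\|_{\mathcal G}$. Moreover, $\|v\|_{\mathcal G}^2=\langle v,Y\rangle\le\|v\|$ and $\|v\|_{\mathcal G}^2\le a_l$. Therefore
$$\|v\|_{b,M}^2\lessapprox M^{-2b}\min\{a_l,M^{-2b}\}.$$
The exceptional event has probability $O(N^{-2b})\le O(M^{-4b})$, and on it $\|v\|_{b,M}^2\lessapprox a_l$. So the same bound holds in expectation.

Inserting these estimates into (15) gives $\mathbb E[\mathbf 1_{\mathcal A}z_1^2]\lessapprox N^{-2}\min\{1,a_lM^{2b}\}$. Exchangeability completes the proof. $\square$

# C Gradient Descent

## C.1 Linearization

Define $T:L_2\to\mathbb R^N$ by $(Tu)_i=N^{-1/2}(Ku)(x_i)$. Then $\ell(\theta)=\frac12|T(f_\theta-f)|^2$, $\|T\|\le N$ and $THT^*=\mathbf G$. Also $\|\mathbf G\|\le G(x,x)\le1/\gamma$. The linearized residuals are
$$e^n=U_n\kappa^0,\qquad U_n=(I-\gamma HT^*T)^n.$$
The next lemma is the standard lazy training argument (Du et al., 2019; Chizat et al., 2019), made available by (13).

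**Lemma C.1.** *There is $C_*=C_*(d,\beta,L)$ such that, for fixed $f\in L_2$ and $m\ge N^{C_*}$, the following holds with probability tending to one. The weights converge to a point with zero loss, $\sup_n\|\kappa^n-e^n\|\le1/N$, and $\|e^n-e^{n_*}\|\le1/N$ for $n\ge n_*:=\lceil N^{C_0+1}\rceil$.*

*Proof.* Let $\Phi=m^{-1/2}\sigma(f^{L-1})$, and let $\mathcal J_\theta$ be the derivative of $\theta\mapsto f_\theta\in L_2$. With probability tending to one, all Gaussian weight matrices have norm $O(\sqrt m)$, so $\sup_x|\Phi(x)|\lesssim1$. The Hessian of $f_\theta(x)$ is block diagonal, with blocks $\pm m^{-1/2}\sigma''\Phi\Phi^T$. With the Frobenius norm on the weights, it follows that
$$\|\mathcal J_\theta\|\lesssim1,\qquad\|\mathcal J_\theta-\mathcal J_{\bar\theta}\|\lesssim m^{-1/2}|\theta-\bar\theta|.$$

Fix $x,y$. Given the earlier layers, the empirical covariance of a layer at $x,y$ is a mean of $m$ i.i.d. variables. Its standard deviation is $O(m^{-1/2})$. Its conditional expectation is a locally $\frac12$-Hölder function of the preceding covariance, because $\sigma$ is Lipschitz and the matrix square root is $\frac12$-Hölder. The same applies to $\sigma'$ in the last hidden layer. Induction over the layers, integration over $x,y$ and Markov's inequality give
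$$\|\mathcal J_{\theta^0}\mathcal J_{\theta^0}^*-H\|\le m^{-c}$$
with probability tending to one, for some $c=c(L)\in(0,1/4]$. We also assume $\mathcal A$ and $\|\kappa^0\|\le N$.

Let $\bar{\mathcal J}_n$ be the mean of $\mathcal J$ on the segment $[\theta^n,\theta^{n+1}]$. Then, exactly,
$$\kappa^{n+1}=\kappa^n-\gamma H_nT^*T\kappa^n,\qquad H_n=\bar{\mathcal J}_n\mathcal J_{\theta^n}^*.$$
While the weights stay within $m^{1/4}$ of $\theta^0$, we have $\|H_n-H\|\lesssim m^{-c}$. For large $C_*$, (13) then gives
$$|T\kappa^{n+1}|\le(1-\tfrac\gamma2N^{-C_0})|T\kappa^n|,\qquad\text{so}\qquad\gamma\sum_n|T\kappa^n|\le2N^{C_0+2}.$$
The length of the weight path, including the next step, is therefore $O(N^{C_0+3})\le m^{1/4}$. By induction these bounds hold for all $n$, and the weights converge with zero loss.

Finally, $U_n=I-\gamma HT^*\sum_{j<n}(I-\gamma\mathbf G)^jT$. This proves the claim for $n\ge n_*$ and shows $\|U_n\|\lesssim N^{C_0+2}$. Duhamel's formula gives $\|\kappa^n-e^n\|\lesssim m^{-c}N^{2C_0+5}$, which is at most $1/N$ for large $C_*$. $\square$

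## C.2 The Linear Iteration

For continuous $g$, define
$$Ag=\frac1N\sum_ig(x_i)G(x_i,\cdot),\qquad S_n=(I-\gamma A)^n,\qquad R_n=I-S_n.$$
Then $KU_n=S_nK$ and $R_n=R_nI_X$. On $\mathcal G$, the operator $A$ is self-adjoint, with $\langle A\psi,\psi\rangle_{\mathcal G}=\|\psi\|_N^2$ and $0\preceq\gamma A\preceq I$. Spectral calculus gives
$$\|S_n^{1/2}\psi\|_N^2\le\frac{\|\psi\|_{\mathcal G}^2}{\gamma(n+1)},\qquad\|R_ng\|_N\le\|g\|_N,\qquad\|R_ng\|_{\mathcal G}^2\le\gamma n\|g\|_N^2.\tag{16}$$

Let $Y,w,z$ be as in Section B.3. We record three facts, valid on $\mathcal A$.

First, (11) and (16) give $\|S_n^{1/2}w\|_{\mathcal G}^2=\langle S_nw,Y\rangle\lessapprox\Lambda_n^{-b}\|S_n^{1/2}w\|_{\mathcal G}$. Hence
$$\|S_nw\|_{\mathcal G}^2\le\|S_n^{1/2}w\|_{\mathcal G}^2=a_l\langle S_nY,Y\rangle\lessapprox\min\{a_l,\Lambda_n^{-2b}\}.\tag{17}$$

Second, $\langle R_ng,Y\rangle=\langle I_Xg,R_nw\rangle_{\mathcal G}$, and $A$ acts on coefficient vectors as $\mathbf G$. Hence
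$$\langle R_ng,Y\rangle=\sum_iz_i^ng(x_i),\qquad z^n=\big(I-(I-\gamma\mathbf G)^n\big)z,\qquad|z^n|\le|z|.\tag{18}$$

Third, $\langle Ag,Y\rangle=a_l\langle g,Y\rangle_N$. Solving the resulting scalar recursion gives
$$\langle S_ng,Y\rangle=(1-\gamma a_l)^n\langle g,Y\rangle-\sum_{j<n}\omega_j\Delta(S_jg,Y),\qquad\omega_j=\gamma a_l(1-\gamma a_l)^{n-1-j}.\tag{19}$$
The $\omega_j$ are nondecreasing in $j$. Their sum is $\omega=1-(1-\gamma a_l)^n\le\min\{1,\gamma na_l\}$.

## C.3 Upper Bound

**Lemma C.2.** *Let $F$ be the field (5), independent of $X$. Uniformly in $n$, $\mathbb E[\mathbf 1_{\mathcal A}\|U_nF\|^2]\lessapprox E_n$. If $c_l\sim1$, this holds with $\rho=0$.*

*Proof.* The variance of a linear functional of $F$ is its squared supremum over the ball $\sum_l\tau_l^{-1}\|P_lu\|^2\le1$. For $u$ in this ball and $1\le\Lambda\le M$, split $g=Ku=g_-+g_+$ into degrees $\le\Lambda$ and $>\Lambda$. By (6) and (11),
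$$\|g_-\|_{\mathcal G}\lesssim\Lambda^{b-p},\qquad\|g_+\|_N\lessapprox\|g_+\|_{d/2,\Lambda}\lessapprox\Lambda^{-p}.\tag{20}$$

*1. Early steps, $n+1\le M^{2b}$.* For $j<n$, split at $\Lambda_j$ and write $S_jg=g_++(S_jg_--R_jg_+)$. By (16) and (20), the bracket has empirical norm $\lessapprox\Lambda_j^{-p}$ and $\mathcal G$-norm $\lessapprox\Lambda_j^{b-p}$. So (11) gives
$$\|S_jg\|_{d/2,\Lambda_n}\le\|S_jg\|_{d/2,\Lambda_j}\lessapprox\Lambda_j^{-p}.$$

Put $\Lambda=\Lambda_n$. Chebyshev's sum inequality gives $\sum_j\omega_j\Lambda_j^{-p}\lesssim\omega\Lambda^{-p}$. By (10), the sum in (19), evaluated at $g=KF$, has variance
$$\lessapprox\frac{\Lambda^{D-2p}}N\,\omega^2(1+l/\Lambda)^d\lessapprox\frac{\Lambda^{-2s-d}}N\min\{1,a_l\Lambda^{2b}\}.\tag{21}$$
For $l>\Lambda$, the last step uses $\omega\lessapprox(\Lambda/l)^{2b}$.

For the first term of (19), use $(1-\gamma a_l)^{2n}\lesssim((n+1)a_l)^{-1/2}$ and (K2):
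$$\sum_l(1-\gamma a_l)^{2n}\bar l^{-1-2s}\lesssim\Lambda^{-2s}+\Lambda^{-b}\sum_{l\le\Lambda}\bar l^{b-1-2s}c_l^{-1}\lessapprox\Lambda^{-2s}.$$

*2. Late steps, $n+1>M^{2b}$.* Split at $\Lambda=M$, so that
$$U_nu=P_{>M}u+K^{-1}(S_ng_--R_ng_+).$$
For $u=F$, the first term has mean square $O(M^{-2s})$. For $u$ in the ball, (17), (18) and (20) give
$$\langle S_ng_-,Y\rangle^2=\langle g_-,S_nw\rangle_{\mathcal G}^2\lessapprox M^{-2p}\min\{1,a_lM^{2b}\},\qquad\langle R_ng_+,Y\rangle^2\lessapprox M^{-2p}N|z|^2.$$
Now apply Lemma B.3. Since $M^{-2p}=M^{-2s-d}/N$, we obtain the bound (21) again, in expectation.

*3. Summation.* In both cases,
$$\mathbb E[\mathbf 1_{\mathcal A}\|U_nF\|^2]\lessapprox\Lambda^{-2s}+\frac{\Lambda^{-2s}}N\sum_l\Lambda^{-d}\nu(l)\min\{\lambda_l^{-2},\mu_l\Lambda^{2b}\}.\tag{22}$$
The degrees $l>\Lambda$ contribute $O(\Lambda^D)$ to the sum. A block $\bar l\in[J,2J)$ with $J\le2\Lambda$ contributes, up to a constant,
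$$\Lambda^{-d}J^{D-1+d}\sum_l\min\{c_l^{-2},(\Lambda/J)^{2b}\}\lessapprox\Lambda^{-d}J^{D+d}\min\{J,(\Lambda/J)^b\}.$$
Here we used (K2), together with $\sum c_l^{-2}\le(\sum c_l^{-1})^2$ and $\min\{x^2,y^2\}\le xy$.

Up to a constant, the right side is largest at $J=\Lambda^{b/(b+1)}$ or at $J=\Lambda$. Its values there are $\Lambda^{D+1-2d/(b+1)}$ and $\Lambda^D$. The sum in (22) is thus $\lessapprox\Lambda^{D+\rho}$. If $c_l\sim1$, it is $O(\Lambda^D)$. $\square$

## C.4 Lower Bounds

Take $f=F$, and condition on the centers and the initialization. Then $e^n=U_n(f_{\theta^0}-F)$ is Gaussian. If the covariance of a Gaussian vector $\xi$ has $q$ eigenvalues of size at least $t$, then, whatever its mean,
$$\Pr\big[|\xi|^2\le qt/2\big]\le e^{-q/16}.\tag{23}$$
This follows from Anderson's inequality and the lower tail of the $\chi^2$ distribution.

**Lemma C.3.** *For each $n$, $\|e^n\|^2\gtrapprox\Lambda_n^{-2s}$ with conditional probability at least $1-e^{-N^\eta}$.*

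*Proof.* Let $V$ be the span of all degrees in $[J,2J]$, where $J=N^{C\eta}\Lambda_n$. On $\mathcal G$, the operator $R_n$ has rank at most $N$, with $0\preceq R_n\preceq I$ and $R_n\preceq\gamma nA$. By the addition formula and (K1), for large $C$,
$$\operatorname{tr}(P_VR_nP_V)\le\min\Big\{N,\ \gamma n\sum_{J\le l\le2J}\nu(l)a_l\Big\}\le\tfrac14\dim V.$$
So at least half of the eigenvalues of $P_VS_n|_V$ are at least $1/2$.

On $V$ we have $\|Ku\|_{\mathcal G}\sim J^\beta\|u\|$. Thus at least half of the $L_2$ singular values of $P_VU_n|_V$ are $\gtrsim1$. The covariance of $P_Ve^n$ therefore has $\gtrsim J^D$ eigenvalues of size $\gtrsim J^{-D-2s}$. Apply (23). $\square$

**Lemma C.4.** *Assume (K3) and $\rho>0$. There is an event $\mathcal A'\subset\mathcal A$, depending only on the centers, with $\Pr[\mathcal A']\to1$ and the following property. On $\mathcal A'$, for each $n$ with $\Lambda_n\ge N^{1/d}$,*
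$$\|e^n\|^2\gtrapprox\Lambda_n^{D+\rho-2s}/N$$
*with conditional probability at least $1-e^{-N^\eta}$.*

*Proof.* Let $\Lambda$ be the power of two with $\Lambda\le\Lambda_n<2\Lambda$. Put $J=N^{-C_2\eta}\Lambda^{b/(b+1)}$. By (K2) and (K3), some $l\in[J,2J]$, depending only on $\Lambda$, has $c_l\approx1/J$. Hence $a_l\approx J^{-2b-2}$.

The implied exponents do not depend on $C_2$. By (17), we can therefore fix $C_2$ so large that
$$\omega\ge\tfrac12,\qquad\langle R_nY,Y\rangle\ge\tfrac12\tag{24}$$
for every unit harmonic $Y$ of degree $l$. For small $\eta$, this degree is resonant and $N^{1/(2d)}\le l\le\Lambda$. We claim:
$$\text{the covariance of }\lambda_lP_le^n\text{ has }\gtrapprox\nu(l)\text{ eigenvalues of size }\gtrapprox\Lambda^{D-2p}/N.\tag{25}$$
Since $\nu(l)\lambda_l^{-2}\approx J^{2d}\approx\Lambda^{D+d+\rho}$ and $\nu(l)\ge l$, the lemma then follows from (23).

To prove (25), let $Z=N^{C_3\eta}$, with $C_3$ chosen below.

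*1. The case $Z\Lambda\le M$.* Here $n\lesssim\Lambda^{2b}$. Let $V$ be the span of the regular degrees in $[Z\Lambda,2Z\Lambda]$. By (9), $\dim V\sim(Z\Lambda)^D$. For a unit vector $g\in V$, we have $\langle g,Y\rangle=0$, so (19) reads
$$\langle S_ng,Y\rangle=-\omega\langle g,Y\rangle_N+\sum_{j<n}\omega_j\Delta(R_jg,Y).\tag{26}$$
By (11) and (16), $\|R_jg\|_{b,\Lambda}\lessapprox\|g\|_N\lessapprox1$. By (10), the sum in (26) is $\lessapprox(\Lambda^D/N)^{1/2}$, uniformly in $g$ and $Y$. The implied exponent does not depend on $C_3$.

Let $B$ be the matrix of the bilinear form $(g,Y)\mapsto\langle g,Y\rangle_N$. By (10), $\|B\|^2\lesssim\log^2N\cdot\dim V/N$. In terms of the kernels of the two projections,
$$\|B\|_F^2=\frac{\nu(l)\dim V}N+\frac1{N^2}\sum_{i\ne j}P_V(x_i,x_j)P_l(x_i,x_j).$$
Each summand has mean zero given either center, because $P_VP_l=0$. The last term therefore has second moment at most $2\nu(l)^2\dim V/N^2$. It follows that $\|B\|_F^2\ge\nu(l)\dim V/(2N)$, except with probability $8/\dim V$. We define $\mathcal A'$ by requiring this for the $O(\log N)$ values of $\Lambda$.

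On $\mathcal A'$, the matrix $B$ has rank at most $\nu(l)$, so it has $\gtrsim\nu(l)/\log^2N$ singular values of size $\gtrsim((Z\Lambda)^D/N)^{1/2}$. For large $C_3$, these dominate the sum in (26). By (24) and Weyl's inequality, $P_lS_n|_V$ has as many singular values of that order. By (6), the covariance of $KP_VF$ is $\gtrapprox\Lambda^{-2p}$ on $V$. The other degrees of $F$ are independent and can only increase the covariance. This proves (25).

*2. The case $Z\Lambda>M$.* Now $\Lambda\approx M$. For any unit harmonic $Y$ of degree $l$, let $\zeta=\sum_iz_i^n\delta_{x_i}$, with the weights from (18). Then
$$\lambda_l\langle U_nF,Y\rangle=\langle KF,Y\rangle-\zeta(KF).$$
Keep only the contribution of the regular degrees $l'$, none of which equals $l$. By (6) and (12), the variance is at least
$$\sum_{l'\text{ regular}}\tau_{l'}\lambda_{l'}^2\|P_{l'}\zeta\|^2\gtrapprox M^{-2p}\|\zeta\|_{-p,M}^2\gtrsim M^{-2p}\zeta(Y)^2.$$
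By (24), $\zeta(Y)=\langle R_nY,Y\rangle\ge1/2$. So all $\nu(l)$ eigenvalues are $\gtrapprox M^{-2p}\approx\Lambda^{D-2p}/N$, which proves (25). $\square$

## C.5 Proofs of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.* Take $\mathcal R_N$ from Lemma A.1, with $\eta$ small in terms of $\epsilon$. Lemma C.1 proves the first claim. Since $E_n\ge N^{-1/2}$, it also reduces the other two claims to bounds on $e^n$ for $n\le n_*$.

For the upper bound, the quadratic form $u\mapsto\mathbb E[\mathbf 1_{\mathcal A}\|U_nu\|^2]$ is rotation invariant. By Schur's lemma it equals $\sum_lq_l\|P_lu\|^2$ with $q_l\ge0$. Lemma C.2 says that $\sum_lq_l\bar l^{-1-2s}\lessapprox E_n$.

Since $|\sigma(t)|\lesssim|t|$ and $\sigma'$ is bounded, each layer multiplies the second moments of a preactivation and of its gradient by at most a constant. Hence $\mathbb E\|f_{\theta^0}\|_{H^1}^2\lesssim1$. For $f\in\mathcal B^s$ and $s\le1/2$, it follows that $\mathbb E\|P_l\kappa^0\|^2\lesssim\bar l^{-1-2s}$. As $\kappa^0$ is independent of $X$, we obtain $\mathbb E[\mathbf 1_{\mathcal A}\|e^n\|^2]\lessapprox E_n$. Markov's inequality proves the second claim.

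For the lower bound, $E_n\le2\Lambda_n^{-2s}$ whenever $\rho=0$ or $\Lambda_n<N^{1/d}$. Put $\mathcal A'=\mathcal A$ if $\rho=0$. Let $\delta_N(f)$ be the probability that $\mathcal A'$ holds and $\|e^n\|^2<N^{-\epsilon/2}E_n$ for some $n\le n_*$. Lemmas C.3 and C.4 and Fubini's theorem give
$$\mathbb E\,\delta_N(F)\le2(n_*+1)e^{-N^\eta}.$$
This is summable in $N$. Hence $\delta_N(f)\to0$ for almost every realization $f$, which proves the third claim. $\square$

*Proof of Theorem 2.4.* If $c_l\sim1$, then (K1) and (K2) hold. The preceding proof applies with $\rho=0$ and without Lemma C.4.

For the second part, put $t_l=(\bar l/M)^p/c_l$. Then $\Pi$ keeps exactly the degrees $l\le M$ with $t_l\le1$. Step 2 of Lemma C.2, with the same invariance argument applied to each degree, gives
$$\mathbb E[\mathbf 1_{\mathcal A}\|P_le^{n_*}\|^2]\lessapprox\nu(l)\lambda_l^{-2}M^{-2p}\sim\bar l^{-1-2s}t_l^2,\qquad l\le M.$$
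We have $\Pi f_{\theta^\infty}-f=\Pi\kappa^\infty-(I-\Pi)f$. By Lemma C.1, we may replace $\kappa^\infty$ by $e^{n_*}$. The resulting expected squared error on $\mathcal A$ is
$$\lessapprox M^{-2s}+\sum_{l\le M}\bar l^{-1-2s}\min\{1,t_l^2\}\le M^{-2s}+M^{-p}\sum_{l\le M}\bar l^{p-1-2s}c_l^{-1}\lessapprox M^{-2s},$$
by (K2). Markov's inequality completes the proof. $\square$

# D Supplementary Material

*Proof of Proposition 2.5.* The growth condition holds, and the first four derivatives of $\sigma$ are bounded.

*Upper bound.* We use the main theorem of Holzmüller & Schölpple (2026). Suppose an activation is neither even nor odd, is smooth away from zero with polynomially bounded derivatives, and has its first jump in the $q$-th derivative. Then the full NTK of a bias-free network with at least two hidden layers has eigenvalues of order $\bar l^{-(2q+d-2)}$ on $\mathbb S^{d-1}$. Since $\Gamma$ is one of its positive semidefinite summands, $\mu_l\lesssim\bar l^{-2\beta}$.

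*Lower bound.* Let $v=\Sigma^{L-1}(x,x)>0$. By Mehler's formula (see Daniely et al., 2016), $\Sigma^{L-1}(x,y)=v\,\mathbb E[(x\cdot y)^\xi]$ for a random integer $\xi\ge0$. Its mean is finite because $\sigma'$ is bounded.

Moreover, $|\mathbb E(-1)^\xi|<1$. In the first layer this holds because $\sigma$ is neither even nor odd. It persists through later layers because a nondegenerate Gaussian pair has full support and $\sigma$ is not constant. In particular $\mathbb E\xi>0$.

Let $\varpi_n$ be the squared coefficients of $\sigma'(\sqrt v\,\cdot)$ in the orthonormal Hermite basis $h_n$. With independent copies $\xi_i$ of $\xi$,
$$\Gamma(x,y)=v\sum_n\varpi_n\,\mathbb E\big[(x\cdot y)^{\xi_0+\dots+\xi_n}\big].$$
The $q$-th derivative of $\sigma'$ is a nonzero multiple of $\delta_0$ plus a bounded function. Gaussian integration by parts gives $\varpi_n\sim n^{-q}(h_{n-q}(0)+\varepsilon_n)^2$ with $\sum_n\varepsilon_n^2<\infty$. Since $h_j(0)^2\sim j^{-1/2}$ for even $j$,
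$$\sum_{J\le n\le2J}\varpi_n\sim J^{1/2-q}\qquad\text{for large }J.$$

If $j-l$ is even and nonnegative, the kernel $(x\cdot y)^j$ has in degree $l$ the eigenvalue
$$\frac{(d/2-1)!\ j!}{2^j\,\big(\frac{j-l}2\big)!\,\big(\frac{j+l+d-2}2\big)!}.$$
Otherwise the eigenvalue is zero. By Stirling's formula, the nonzero values are of order $l^{-D}$ when $j\sim l^2$.

For large $l$ and $l^2\le n\le2l^2$, the sum $\xi_0+\dots+\xi_n$ is of order $l^2$ and has the parity of $l$ with probability at least $1/3$. This follows from the law of large numbers and $|\mathbb E(-1)^\xi|<1$. Therefore
$$\mu_l\gtrsim l^{-D}\,l^{1-2q}=l^{-2\beta}.$$
Finally, arbitrarily large powers of both parities occur in $\Gamma$, so every $\mu_l$ is positive. $\square$
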